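\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\EX}{E}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\hv}{\underline h}
\newcommand{\xv}{\underline x}
\newcommand{\wv}{\underline w}
\newcommand{\tv}{\underline t}
\newcommand{\uv}{\underline u}
\newcommand{\cv}{\underline c}
\newcommand{\Sv}{\underline S}
\newcommand{\Uv}{\underline U}
\newcommand{\Vv}{\underline V}
\newcommand{\Wv}{\underline W}
\newcommand{\Xv}{\underline X}
\newcommand{\Zv}{\underline Z}
\newcommand{\Nv}{\underline N}
\newcommand{\dv}{\underline\delta}
\newcommand{\thv}{\underline\theta}
\newcommand{\Mm}{\mathbf M}
\newcommand{\Id}{\mathbf I}
\newcommand{\HB}{\mathbf H_{\mathcal B}}
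\newcommand{\Dup}{\Delta^{+}}
\newcommand{\Dlo}{\Delta^{-}}

\begin{document}
\title{When Symbol-by-Symbol Precoding Achieves the High-SNR Sum Capacity of Real Gaussian MISO Broadcast Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed real Gaussian broadcast channel with $n$ transmit antennas, $K$ single-antenna receivers, and rank $n$ is studied as the power grows. The precoder maps one symbol from each of $K$ independently drawn codebooks to one channel input, and each receiver decodes its own codeword only. The gap between the best such precoder and the sum capacity vanishes if and only if two conditions hold: the identity matrix is a linear combination of the outer products of the channel vectors, and some $n$ receivers alone have the same high-SNR sum capacity. For generic channels, the first condition is $K\ge n(n+1)/2$. For channels in general position, the worst total gap is $\Theta(n)$ nats if $K=n$, it is $\frac12\log n+O(1)$ if $K=n+1$, and it is $O(\log n)$ for every $K>n$. The rates are achieved with scalar modulo operations and no shaping code.
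\end{abstract}

\section{Introduction}
Scalar lattices achieve the capacity region of Gaussian vector broadcast channels, as shown by \c{S}ener, Kramer, Shamai, B\"ohnke, and Xu \cite{sener-bc}; see also \cite{sener-dpc}. In their dirty paper coding (DPC) scheme the modulo operations are scalar, but the probabilistic shaping needs a code that acts on a long block of interference. Tomlinson--Harashima precoding (THP) \cite{tomlinson,harashima} and vector perturbation \cite{hochwald} need no such code. They take one symbol from each of $K$ separately encoded streams and produce one channel input. However, THP loses 0.254 bit per real dimension at high signal-to-noise ratio (SNR). The known way to remove the loss of either method is to precode over many time instants \cite{esz,avner}.

We determine when precoding over time is unnecessary. The channel is real and fixed, the receivers have one antenna each, the SNR tends to infinity, and the sum rate is optimized over all symbol-by-symbol precoders. First, we give a necessary and sufficient condition for the gap to capacity to vanish. Second, for channels in general position, we show that one receiver beyond the number of antennas $n$ reduces the worst total gap from order $n$ to $\frac12\log n+O(1)$.

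Both gains can come from receivers that are too weak to affect the high-SNR sum capacity. Such a receiver sees a linear combination of the other receivers' signals. Its data can therefore select a coarse cell of the input space, and an exact tiling of a finite group lets it do so with no loss in sum rate.

Sec.~\ref{sec:prelim} collects notation and two lemmas. Sec.~\ref{sec:model} gives the model, earlier work, and the theorems. Sec.~\ref{sec:scheme} constructs the precoder. Sec.~\ref{sec:converse} and Sec.~\ref{sec:worst} prove the lower bounds on the gap, and Sec.~\ref{sec:conc} closes with open problems.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
Vectors are underlined, matrices are bold, and logarithms are natural. We write $H(\cdot)$ for entropy and $h(\cdot)$ for differential entropy, which on a torus is taken with respect to volume. Convergence in measure means convergence in Lebesgue measure on every bounded set.

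Two shaping losses appear. Let $G_m$ be the infimum of the normalized second moments of $m$-dimensional lattices, and let $v_n$ be the volume of the unit ball in $\R^n$. Define $g_0=0$ and
\begin{align}
 g_m=\frac m2\log(2\pi eG_m),\qquad
 b_n=\frac n2\log\frac{2\pi e}{n+2}-\log v_n .
\end{align}
The value $g_1=\frac12\log(\pi e/6)$ is the THP loss. Poltyrev's bound gives $g_m=O(\log m)$ as $m\to\infty$; see \cite{zamir-feder}. The value $b_n$ is the entropy lost by replacing a white Gaussian vector with a vector of the same power that is uniform on a ball. Stirling's formula gives $b_n=\frac12\log n+O(1)$.

\subsection{Tilings and Ridge Functions}
The precoder is based on the following lemma, which we prove in the Appendix. The set $\mathcal C$ is arbitrary, although the $k$th summand depends on its $k$th coordinate only.

\begin{lemma}\label{lem:tiling}
Let $\mathcal C$ be a finite nonempty set of tuples $\cv=(c_1,\dots,c_K)$, and let $w_k(c_k)$ be positive integers. There are a finite abelian group $G$, positive integers $\nu_k$, and sets $\mathcal E_k(c_k)\subseteq G$ of size $\nu_kw_k(c_k)$ such that every element of $G$ has exactly one representation
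\begin{align}
 e_1+\dots+e_K,\qquad \cv\in\mathcal C,\quad e_k\in\mathcal E_k(c_k).
 \label{eq:tiling}
\end{align}
\end{lemma}

The converse uses a fact about ridge functions, i.e., functions of one linear form. Separating such functions by finite differences is classical \cite{pinkus}. We need a version that assumes no integrability, and we prove it in the Appendix.

\begin{lemma}\label{lem:ridge}
Let $\hv_1,\dots,\hv_K\in\R^n$ be nonzero and let $f_{k,j}:\R\to\R$ be measurable. If $\sum_kf_{k,j}(\hv_k^T\wv)\to\|\wv\|^2$ in measure as $j\to\infty$, then $\Id$ is a linear combination of the matrices $\hv_k\hv_k^T$.
\end{lemma}

\section{Gaussian MISO Broadcast Channels}
\label{sec:model}

\subsection{Model and Precoders}
The multi-input, single-output (MISO) broadcast channel is
\begin{align}
 Y_k=\hv_k^T\Xv+Z_k,\quad k=1,\dots,K
\end{align}
where $\Xv\in\R^n$, $Z_k\sim\mathcal N(0,1)$, and $\EX[\|\Xv\|^2]\le P$. The $\hv_k$ are nonzero and known to all terminals. We assume that they span $\R^n$, since otherwise one may restrict $\Xv$ to their span. The channel is in \emph{general position} if any $n$ of the $\hv_k$ are linearly independent.

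A \emph{symbol-by-symbol precoder} consists of independent random variables $V_1,\dots,V_K$ with arbitrary standard Borel alphabets and a measurable map $\Xv=f(\Vv)$. It achieves the rates $I(V_k;Y_k)$: draw codebook $k$ with independent symbols distributed as $V_k$, apply $f$ at each time instant, and let each receiver decode its own codeword. Define
\begin{align}
 R(P)=\sup\sum_{k=1}^KI(V_k;Y_k)
 \label{eq:R}
\end{align}
where the supremum is over all precoders that meet the power constraint. Randomized maps are covered, because their randomness can be appended to $V_1$. The rates are those of Marton's scheme \cite{marton} with independent auxiliary variables and no common layer. Linear precoding, THP, and vector perturbation are special cases. Schemes in which receivers decode parts of other messages are not included.

DPC \cite{costa} achieves the capacity region \cite{wss}. For vector perturbation, sphere bounds on the energy and the sum rate are given in \cite{ryan,razi}, asymptotics for many users in \cite{stojnic}, and replica analyses in \cite{mueller,zaidel}. The closest work is by Avner, Zaidel, and Shamai \cite{avner}. They attain the high-SNR sum capacity, including its constant term, by extending vector perturbation over an unbounded time span. Li and El Gamal \cite{li-elgamal} turn dependent auxiliary variables into independent ones at a logarithmic cost, which also becomes negligible over long blocks. We are not aware of earlier work that determines when \eqref{eq:R} approaches capacity.

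\subsection{Sum Capacity at High SNR}
The sum capacity is \cite{vjg,vt}
\begin{align}
 C(P)=\max_{p_k\ge0,\ \sum_kp_k\le P}\ \frac12\log\det\Big(\Id+\sum_kp_k\hv_k\hv_k^T\Big).
\end{align}
Let $\Mm=\sum_k\pi_k\hv_k\hv_k^T$ maximize the determinant over $\pi_k\ge0$ with $\sum_k\pi_k=n$. The matrix $\Mm$ is unique by strict concavity of $\log\det$. With $\lambda=P/n$, we have
\begin{align}
 C(P)=\tfrac12\log\det(\lambda\Mm)+o(1),\qquad P\to\infty.
 \label{eq:C}
\end{align}
The weights $\pi_k$ are optimal if and only if \cite{kiefer}
\begin{align}
 \mu_k:=\hv_k^T\Mm^{-1}\hv_k\le1\ \text{ for all $k$, with equality if $\pi_k>0$.}
 \label{eq:KW}
\end{align}
By Carath\'eodory's theorem and \eqref{eq:KW}, some optimal choice has at most $n(n+1)/2$ positive weights.

\subsection{Results}
Let $\Dup$ and $\Dlo$ be the upper and lower limits of $C(P)-R(P)$ as $P\to\infty$. Consider two conditions.
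\begin{itemize}
\item[(C1)] $\Id=\sum_ka_k\hv_k\hv_k^T$ for some real $a_k$, which may be negative.
\item[(C2)] $\Mm=\sum_{i\in\mathcal B}\hv_i\hv_i^T$ for some set $\mathcal B$ of $n$ receivers.
\end{itemize}
Condition (C2) says that the receivers in $\mathcal B$ alone have sum capacity $C(P)-o(1)$. By \eqref{eq:KW}, it holds if and only if every channel vector can be written as $\hv_k=\sum_{i\in\mathcal B}\alpha_{ki}\hv_i$ with $\sum_i\alpha_{ki}^2\le1$.

\begin{theorem}\label{thm:iff}
If (C1) and (C2) both hold, then $\Dup=0$. Otherwise, $\Dlo>0$.
\end{theorem}

\begin{theorem}\label{thm:log}
Suppose the channel is in general position and $K>n$. Let $n+m$ be the number of positive weights in an optimal choice of the $\pi_k$. Then $\Dup\le b_n+g_m$, and $\Dup\le g_m$ if (C1) holds. In particular, $\Dup=O(\log n)$ uniformly in $K$ and in the channel.
\end{theorem}

\begin{theorem}\label{thm:worst}
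Let $\Delta^*(n,K)$ be the supremum of $\Dup$ over channels in general position. As $n\to\infty$, we have
\begin{align}
 \Delta^*(n,n)=\Theta(n),\qquad \Delta^*(n,n+1)=\tfrac12\log n+O(1)
\end{align}
and $\Delta^*(n,K)=\Theta(\log n)$ for $n<K\le9n/8$. The same holds with $\Dlo$ in place of $\Dup$.
\end{theorem}

Outer products span the space of symmetric matrices, whose dimension is $n(n+1)/2$. Thus, for almost every channel, (C1) is equivalent to $K\ge n(n+1)/2$. For $K=n$, (C1) holds only if the $\hv_k$ are orthogonal, so every other square channel has a positive gap. Adding $n(n-1)/2$ receivers with generic directions and sufficiently small gains leaves \eqref{eq:C} unchanged but removes the gap.

For example, let $n=2$ and $K=3$, and draw the channel entries independently from $\mathcal N(0,1)$. Then (C1) holds almost surely. The normalized coefficients of the linear relation among the $\hv_k$ are uniform on the sphere, and (C2) holds if and only if one of them has magnitude at least $1/\sqrt2$. The gap therefore vanishes with probability $3-3/\sqrt2\approx0.88$.

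Finally, if $\Dlo>\Delta_0$, then the monotonicity of $R$ gives a $P_0$ with
\begin{align}
 R(P)\le C(P+P_0)-\Delta_0\quad\text{for all }P\ge0.
 \label{eq:allP}
\end{align}
The right-hand side is concave in $P$. Hence the lower bounds on the gap remain valid with time sharing or common dithers.

\section{A Precoder with Scalar Lattices}
\label{sec:scheme}

Fix optimal weights and let $\mathcal A=\{k:\pi_k>0\}$. Renumber the receivers so that $\mathcal B=\{1,\dots,n\}\subseteq\mathcal A$ indexes a basis, and let $\HB$ have rows $\hv_1^T,\dots,\hv_n^T$. Write $\mathcal A'=\mathcal A\setminus\mathcal B$ and $m=|\mathcal A'|$. We call the receivers $k>n$ \emph{helpers} and expand $\hv_k=\sum_{i\le n}\alpha_{ki}\hv_i$. Receiver $i\le n$ and helper $k$ are \emph{neighbors} if $\alpha_{ki}\ne0$. In general position, all such pairs are neighbors.

\begin{proposition}\label{prop:scheme}
Let $K>n$. Suppose the channel is in general position, or that $m=0$ and the neighbor graph is connected. Let $q$ be a density on $\R^n$ that vanishes outside a ball and equals $\prod_kw_k(\hv_k^T\xv)$ inside it, where the $w_k$ are positive and continuous on $\R$. If $\int\|\xv\|^2q(\xv)\,d\xv<n$, then
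\begin{align}
 \Dup\le\frac n2\log(2\pi e)-h(q)+g_m .
\end{align}
\end{proposition}

The proof takes the next four subsections. Two of its ingredients have precedents. Sums of locally chosen group elements appear in K\"orner--Marton coding \cite{korner-marton}, and rationally independent frequencies emulate several dimensions in real interference alignment \cite{motahari}. Fix $\epsilon>0$. Nothing in the first two subsections depends on $P$.

\subsection{Cells}
Approximate each $w_k$ uniformly on the relevant interval by a step function with finitely many steps and positive rational values. Rescale it to take integer values. For $\delta>0$, partition $\R^n$ into the cells on which the indices $c_i=\lfloor\hv_i^T\xv/\delta\rfloor$, $i\le n$, are constant. Keep the cells that lie in the ball and on which every $\hv_k^T\xv$ stays within one step of $w_k$. For a helper $k$, let $c_k$ be the index of that step.

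The kept cells form a finite set $\mathcal C$ of tuples $\cv=(c_1,\dots,c_K)$, and $w_k$ is now a function of $c_k$. Let $\tilde q$ be the density that is constant on each kept cell and gives it probability proportional to $\prod_kw_k(c_k)$. For fine steps and small $\delta$, the second moment of $\tilde q$ is less than $n$ and
\begin{align}
 h(\tilde q)=H(\cv)+n\log\delta-\log|\det\HB|\ge h(q)-\epsilon .
 \label{eq:cells}
\end{align}

\subsection{A Tiling of a Torus}
Apply Lemma~\ref{lem:tiling} to $\mathcal C$ and the $w_k$. Write $G$ as a product of $d$ cyclic groups and view it as a subgroup of $(\R/\Z)^d$. It has a box $\mathcal F$ of volume $1/|G|$ as a fundamental domain.

We first spread the tiling over $G^{K-n}$, with one copy of $G$ for each helper. Place the sets $\mathcal E_k(\cdot)$ of a helper in its own copy, and those of receiver $i\le n$ in the copy of one of its neighbors. Join two helpers if they have a common neighbor, and choose a spanning tree of this connected graph. For each tree edge $\{k,k'\}$, take the subgroup of elements with some $g\in G$ in copy $k$, with $-g$ in copy $k'$, and with zeros elsewhere. Add this subgroup to all sets of one common neighbor of $k$ and $k'$. The kernel of the sum map $G^{K-n}\to G$ is the direct sum of these subgroups. Hence every element of $G^{K-n}$ now has exactly one representation \eqref{eq:tiling}.

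Next, choose frequency vectors $\thv_k\in\R^d$ for the helpers and moduli $A_k>0$ for $k\in\mathcal A'$. We require that, for each $i\le n$, the numbers
\begin{align}
 \alpha_{ki}\theta_{k,r}\quad(k\text{ a neighbor of }i,\ 1\le r\le d),\qquad
 \alpha_{ki}/A_k\quad(k\in\mathcal A')
 \label{eq:indep}
\end{align}
be linearly independent over the rationals. Almost every choice works, and the property is preserved when the $\thv_k$ or the $A_k$ are multiplied by positive rationals.

The next step is omitted if $m=0$. Let $N_k\sim\mathcal N(0,1/\pi_k)$, $k\in\mathcal A$, be independent, and let $\boldsymbol\Sigma$ be the covariance matrix of $(N_k-\sum_{i\le n}\alpha_{ki}N_i)_{k\in\mathcal A'}$. Sylvester's determinant identity gives
\begin{align}
 (\det\HB)^2\,\det\boldsymbol\Sigma\,\prod_{k\in\mathcal A}\pi_k=\det\Mm .
 \label{eq:det}
\end{align}
This also holds for $m=0$ if empty determinants and volumes are taken to be $1$. There is a lattice $\Lambda\subset\R^m$ with a bounded fundamental domain $\mathcal T$ such that a uniform $\Sv$ on $\mathcal T$ satisfies
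\begin{align}
 \EX[\Sv\,\Sv^T]\prec\boldsymbol\Sigma,\qquad
 \log\vol\mathcal T>\tfrac12\log\det(2\pi e\boldsymbol\Sigma)-g_m-\epsilon .
 \label{eq:lattice}
\end{align}
Indeed, take a linear image of the Voronoi cell of a nearly optimal lattice, and bound the determinant of the cell's covariance matrix by the inequality of arithmetic and geometric means. After a linear map close to the identity, coordinate $k$ of every point of $\Lambda$ is a rational multiple of $A_k$. After multiplying the $A_k$ by an integer, $\Lambda$ contains $\Lambda_0=\prod_{k\in\mathcal A'}A_k\Z$. Add the finite group $\Lambda/\Lambda_0$ to all sets of receiver~1.

We now have a torus and a finite subgroup
\begin{align}
 \mathbb T=(\R/\Z)^{d(K-n)}\times\prod_{k\in\mathcal A'}\R/A_k\Z,
 \qquad \Gamma=G^{K-n}\times\Lambda/\Lambda_0
\end{align}
with fundamental domain $\mathcal F^{K-n}\times\mathcal T$. Each coordinate of $\mathbb T$ belongs to one helper. Every element of $\Gamma$ has exactly one representation \eqref{eq:tiling}, and $|\mathcal E_k(c_k)|$ is still proportional to $w_k(c_k)$. The sets of receiver $i\le n$ lie in the subtorus $\mathbb T_i$ formed by the coordinates of its neighbors.

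Define homomorphisms $\phi_i:\R\to\mathbb T_i$ by
\begin{align}
 \phi_i(u)=\Big((\alpha_{ki}u\,\thv_k\bmod 1)_{k>n},\ (\alpha_{ki}u\bmod A_k)_{k\in\mathcal A'}\Big).
\end{align}
By \eqref{eq:indep} and Kronecker's theorem, $\phi_i$ has dense image. Thus, for every $\eta>0$ there is a $\tau$ such that each $\phi_i$ maps every interval of length $\tau$ to an $\eta$-dense subset of $\mathbb T_i$.

\subsection{The Precoder}
Let $A=\delta\sqrt\lambda$. For $i\le n$ and each $e\in\mathcal E_i(c_i)$, choose $u_i(c_i,e)\in[Ac_i,Ac_i+\tau]$ so that $\phi_i(u_i(c_i,e))$ is within $\eta$ of $e$.

For $i\le n$, let $V_i$ be uniform on $[0,A)$. The symbol $V_k$ of a helper is uniform on its coordinates of $\mathbb T$. It consists of $V_k'\in(\R/\Z)^d$ and, if $k\in\mathcal A'$, also of $V_k''\in\R/A_k\Z$. All symbols are independent. The precoder performs three steps.
\begin{itemize}
\item Compute the unique decomposition
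\begin{align}
 (V_k)_{k>n}-\sum_{i\le n}\phi_i(V_i)=\gamma+\big((F_k)_{k>n},\Sv\big),
 \qquad\gamma\in\Gamma,\ F_k\in\mathcal F,\ \Sv\in\mathcal T.
 \label{eq:syndrome}
\end{align}
\item Find the unique $\cv$ and $e_1,\dots,e_K$ that represent $\gamma$ as in \eqref{eq:tiling}.
\item Set $U_i=u_i(c_i,e_i)+V_i$ for $i\le n$ and $U_k=\sum_{i\le n}\alpha_{ki}U_i+S_k$ for $k\in\mathcal A'$. Transmit
\begin{align}
 \Xv=\Mm^{-1}\sum_{k\in\mathcal A}\pi_k\hv_kU_k
 =\HB^{-1}[U_1,\dots,U_n]^T+\Mm^{-1}\sum_{k\in\mathcal A'}\pi_k\hv_kS_k .
 \label{eq:X}
\end{align}
\end{itemize}

The left-hand side of \eqref{eq:syndrome} is uniform on $\mathbb T$ and independent of $V_1,\dots,V_n$. Hence $\gamma$ and $\Sv$ are uniform, and
\begin{align}
 \Pr[\cv]=\frac1{|\Gamma|}\prod_k|\mathcal E_k(c_k)|,\qquad
 |\Gamma|=\frac{|G|^{K-n}}{\vol\mathcal T}\prod_{k\in\mathcal A'}A_k .
 \label{eq:Pc}
\end{align}
It follows that the vector $\underline{\tilde X}$ defined by $\hv_i^T\underline{\tilde X}=\delta(c_i+V_i/A)$, $i\le n$, has density $\tilde q$. Moreover, $\|\Xv-\sqrt\lambda\,\underline{\tilde X}\|$ is bounded uniformly in $P$. The power constraint therefore holds for large $P$.

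\subsection{Rates}
The index $c_k$ is a step function of $\hv_k^T\underline{\tilde X}$ with finitely many values, and $Y_k/\sqrt\lambda-\hv_k^T\underline{\tilde X}\to0$ in probability. Thus $H(c_k|Y_k)\to0$, and we may reveal $c_k$ to receiver $k$ at a cost of $o(1)$.

We claim that
\begin{align}
 \EX[(U_k-Y_k)^2]\le1/\pi_k,\qquad k\in\mathcal A.
 \label{eq:mse}
\end{align}
By \eqref{eq:X}, the residual $U_k-\hv_k^T\Xv$ is a linear function of $\Sv$. If $\Uv$ is replaced by the Gaussian vector $\Nv$ used to define $\boldsymbol\Sigma$, then $\Sv$ has covariance matrix $\boldsymbol\Sigma$ and the residual has variance $1/\pi_k-\mu_k=1/\pi_k-1$. Applying \eqref{eq:lattice} and adding the noise variance proves \eqref{eq:mse}.

For $i\le n$, the symbol $V_i$ is a shift of $U_i$ determined by $(c_i,e_i)$. Hence
\begin{align}
 h(V_i|Y_i,c_i)\le\EX[\log|\mathcal E_i(c_i)|]+\tfrac12\log(2\pi e/\pi_i).
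 \label{eq:r1}
\end{align}
For a helper, \eqref{eq:syndrome} gives, up to errors of at most $n\eta$,
\begin{align}
 V_k'=\thv_k\sum_{i\le n}\alpha_{ki}U_i+e_k+F_k\pmod 1,\qquad V_k''=U_k\pmod{A_k}.
\end{align}
The difference $Y_k-\sum_{i\le n}\alpha_{ki}U_i$ is $Z_k$ plus a linear function of $\Sv$, so its law does not depend on the $\thv_k$, on $\eta$, or on $P$. Scale the $\thv_k$ by a small rational number and then choose $\eta$ small. The variable $V_k'-\thv_kY_k-e_k$ then lies in an arbitrarily small neighborhood of $\mathcal F$ with probability arbitrarily close to one. Its entropy on the torus is thus at most $-\log|G|+\epsilon$. Using also \eqref{eq:mse}, we obtain
\begin{align}
 h(V_k'|Y_k,c_k)&\le\EX[\log|\mathcal E_k(c_k)|]-\log|G|+\epsilon \label{eq:r2}\\
 h(V_k''|Y_k)&\le\tfrac12\log(2\pi e/\pi_k)+\epsilon,\qquad k\in\mathcal A'. \label{eq:r3}
\end{align}
Subtract \eqref{eq:r1}, \eqref{eq:r2}, and \eqref{eq:r3} from $\sum_kh(V_k)=n\log A+\sum_{k\in\mathcal A'}\log A_k$. This gives
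\begin{align}
 \sum_kI(V_k;Y_k)
 &\overset{(a)}\ge n\log A+H(\cv)+\log\vol\mathcal T-\sum_{k\in\mathcal A}\tfrac12\log(2\pi e/\pi_k)-2K\epsilon-o(1)\nonumber\\
 &\overset{(b)}\ge\tfrac12\log\det(\lambda\Mm)+h(q)-\tfrac n2\log(2\pi e)-g_m-(2K+2)\epsilon-o(1)
\end{align}
where $(a)$ uses \eqref{eq:Pc}, and $(b)$ uses \eqref{eq:cells}, \eqref{eq:det}, and \eqref{eq:lattice}. Letting $P\to\infty$ and then $\epsilon\to0$ proves Proposition~\ref{prop:scheme}.

\subsection{Proof of Theorem~\ref{thm:log} and Achievability for Theorem~\ref{thm:iff}}
Choose $q$ uniform on a ball whose radius increases to $\sqrt{n+2}$. This gives $\Dup\le b_n+g_m$. If (C1) holds, then
\begin{align}
 e^{-\|\xv\|^2/2}=\prod_ke^{-a_k(\hv_k^T\xv)^2/2}.
\end{align}
We may thus choose $q$ as a standard Gaussian density truncated to a large ball, which gives $\Dup\le g_m$. Theorem~\ref{thm:log} follows because one may take $m\le n(n-1)/2$.

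Now suppose (C1) and (C2) hold, so that we may take $m=0$. The components of the neighbor graph split $\R^n$ into a direct sum of subspaces $\mathcal V_r$, and each $\hv_k$ lies in the subspace of its component. Group the terms of (C1) as $\Id=\sum_r\mathbf J_r$, where $\mathbf J_r$ is symmetric with range in $\mathcal V_r$. Since the sum of subspaces is direct, $\mathbf J_r$ is the identity on $\mathcal V_r$ and vanishes on the other subspaces. By symmetry of the $\mathbf J_r$, the subspaces are orthogonal.

The channel therefore splits into non-interfering channels, each of which satisfies (C1) and (C2). Give each of them power $\lambda$ per dimension. A component without helpers has one receiver and uses a Gaussian input. Every other component has a vanishing gap by Proposition~\ref{prop:scheme} with truncated Gaussian $q$. Since $\det\Mm$ factors over the components, we have $\Dup=0$.

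\section{Converse for Theorem~\ref{thm:iff}}
\label{sec:converse}

Suppose $\Dlo=0$. Then there are powers $P\to\infty$ and precoders with $C(P)-\sum_kI(V_k;Y_k)\to0$. All limits in this section are along this sequence. We derive (C2) first and then (C1).

\subsection{Two Joint Distributions}
As in Sato's bound \cite{sato}, we may correlate the noise variables without changing the rates. Let $\Zv\sim\mathcal N(\underline0,\Mm^{-1})$ and $N_k\sim\mathcal N(0,1-\mu_k)$ be independent of each other and of $\Vv$, and set
\begin{align}
 \Wv=f(\Vv)+\Zv,\qquad Y_k=\hv_k^T\Wv+N_k .
\end{align}
Let $\PP$ be the law of $(\Vv,\Wv,\Nv)$, and define $L_k(v,y)=\log[p_{Y_k|V_k}(y|v)/p_{Y_k}(y)]$.

Define a second law $\QQ$ as follows. Draw $\Wv\sim\mathcal N(\underline0,\lambda\Id)$ and an independent $\Nv$ as above. Then draw the $V_k$ conditionally independently, each from $\PP_{V_k|Y_k}$. Under either law, $\Zv$ denotes $\Wv-f(\Vv)$. The log-likelihood ratio is
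\begin{align}
 J=\log\frac{d\PP}{d\QQ}
 =\frac12\log\det(\lambda\Mm)+\frac{\|\Wv\|^2}{2\lambda}-\frac12\Zv^T\Mm\Zv-\sum_kL_k(V_k,Y_k).
 \label{eq:J}
\end{align}
The power constraint and \eqref{eq:C} give
\begin{align}
 D(\PP\|\QQ)=\EX_\PP[J]\le C(P)-\sum_kI(V_k;Y_k)+o(1)\to0 .
\end{align}
Hence the total variation distance between $\PP$ and $\QQ$ vanishes, and $J\to0$ in probability under both laws.

\subsection{Shifting the Noise}
Fix $\tv\in\R^n$. Under $\PP$, the law of $(\Vv,\Wv+\tv,\Nv)$ has a density with respect to $\PP$ whose second moment does not depend on $P$. Therefore $J$ also tends to zero in probability at the shifted point. Subtracting the two values of \eqref{eq:J} gives
\begin{align}
 \tv^T\Mm\Zv+\tfrac12\tv^T\Mm\tv+\sum_kD_k(\tv)\to0,\qquad
 D_k(\tv):=L_k(V_k,Y_k+\hv_k^T\tv)-L_k(V_k,Y_k)
 \label{eq:shift}
\end{align}
in probability. If $\mu_k<1$, then we may shift $N_k$ alone, and the same argument gives
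\begin{align}
 D_k(\tv)\to0\quad\text{if }\mu_k<1 .
 \label{eq:slack}
\end{align}

Next, the density of $\Wv$ under $\PP$ satisfies
\begin{align}
 \EX_\PP\big[e^{-\tv^T\Mm\Zv-\tv^T\Mm\tv/2}\,\big|\,\Wv,\Nv\big]=\frac{p_{\Wv}(\Wv+\tv)}{p_{\Wv}(\Wv)} .
\end{align}
The ratio tends to $1$ in probability, because $p_{\Wv}$ and its shift both approach $\mathcal N(\underline0,\lambda\Id)$ in total variation. The conditional moment generating function of $\Zv$ thus converges at every point. Hence the conditional law of $\Zv$ given $(\Wv,\Nv)$ converges weakly to $\mathcal N(\underline0,\Mm^{-1})$, in probability. All these statements transfer to $\QQ$.

We use \eqref{eq:shift} and \eqref{eq:slack} for finitely many $\tv$ only, namely a basis of $\R^n$ and a basis of each $\hv_k^\perp$. By Markov's inequality, there are \emph{good sets} of values of $(\Wv,\Nv)$, with $\QQ$-probability tending to one, that have the following property. Conditioned on any sequence of good values, under $\QQ$, we have $J\to0$, \eqref{eq:shift} and \eqref{eq:slack} hold, and $\Zv$ converges in law to $\mathcal N(\underline0,\Mm^{-1})$.

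\subsection{Proof of (C2)}
Condition on a sequence of good values. The $V_k$ are then independent under $\QQ$. Let $\Vv'$ be an independent copy of $\Vv$. For $\mathcal I\subseteq\{1,\dots,K\}$, let $\Zv^{\mathcal I}$ be the value of $\Zv$ when $V_k$ is replaced by $V_k'$ for all $k\in\mathcal I$. Each $\Zv^{\mathcal I}$ has the law of $\Zv$, so these vectors converge jointly in law along a subsequence. The limit has the following properties, where $\dv_k=\Zv^{\{k\}}-\Zv$.
\begin{itemize}
\item We have $\Zv^{\mathcal I}=\Zv+\sum_{k\in\mathcal I}\dv_k$, and the $\dv_k$ are independent. This follows from \eqref{eq:shift} for a basis of $\R^n$, because $D_k(\tv)$ depends on $\Vv$ through $V_k$ only.
\item The vector $\dv_k$ is a multiple of $\Mm^{-1}\hv_k$, because $D_k(\tv)=0$ for $\tv\in\hv_k^\perp$. By \eqref{eq:slack}, it is zero if $\mu_k<1$.
\item We have $\dv_k^T\Mm\dv_l=0$ for $k\ne l$. To see this, take the alternating sum of \eqref{eq:J} over $\mathcal I=\emptyset,\{k\},\{l\},\{k,l\}$. Only the quadratic terms in $\Zv$ remain.
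\item The sum $\sum_k\dv_k$ is the difference of two independent $\mathcal N(\underline0,\Mm^{-1})$ vectors.
\end{itemize}
Let $\mathcal B$ be the set of $k$ for which $\dv_k$ is nonzero with positive probability. By the first three properties, the vectors $\Mm^{-1/2}\hv_k$, $k\in\mathcal B$, are orthonormal. By the last property, they span $\R^n$. Thus $|\mathcal B|=n$ and $\Mm=\sum_{k\in\mathcal B}\hv_k\hv_k^T$, which is (C2).

\subsection{Proof of (C1)}
Stay on the same subsequence. We have $\Zv^T\Mm\Zv=\sum_{i\in\mathcal B}(\hv_i^T\Zv)^2$. For $i\in\mathcal B$ and $k\ne i$, the limit satisfies $\hv_i^T\dv_k=0$, so replacing $V_k$ changes $\hv_i^T\Zv$ by $o(1)$ in probability. Define
\begin{align}
 T_k=L_k(V_k,Y_k)+\tfrac12(\hv_k^T\Zv)^2\,1\{k\in\mathcal B\}.
\end{align}
Comparing \eqref{eq:J} for $\mathcal I=\emptyset$ and $\mathcal I=\{k\}$ shows that $T_k(\Vv)-T_k(\Vv')\to0$ in probability. These two variables are independent, so $T_k-t_k\to0$ for some non-random numbers $t_k$ that may vary along the sequence.

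Consequently, $L_k-t_k$ converges in law to $-\chi_1^2/2$ if $k\in\mathcal B$, and to $0$ otherwise. Let $m_k(y)$ be the smallest median of $L_k(V_k,y)$ under $\PP_{V_k|Y_k=y}$, and let $m_*$ be the median of $\chi^2_1/2$. Both limit laws have unique medians, so $\sum_km_k(Y_k)=\sum_kt_k-nm_*+o(1)$. Since $J\to0$, we obtain
\begin{align}
 \sum_km_k(Y_k)+nm_*-\frac12\log\det(\lambda\Mm)-\frac{\|\Wv\|^2}{2\lambda}\to0 .
 \label{eq:additive}
\end{align}

The expression in \eqref{eq:additive} does not involve $\mathcal B$. Every subsequence of every sequence of good values has a further subsequence along which \eqref{eq:additive} holds. Hence it holds uniformly on the good sets, and thus in $\QQ$-probability.

Under $\QQ$, the vector $\wv=\Wv/\sqrt\lambda$ is standard Gaussian and independent of $\Nv$. By Fubini's theorem, we may fix values of $\Nv$ so that \eqref{eq:additive} holds in measure as a function of $\wv$. Each $m_k(Y_k)$ is then a function of $\hv_k^T\wv$, and Lemma~\ref{lem:ridge} gives (C1). This completes the proof of Theorem~\ref{thm:iff}.

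\section{Proof of Theorem~\ref{thm:worst}}
\label{sec:worst}

Let $\uv_1,\dots,\uv_n$ be the standard basis. Both lower bounds use the vectors
\begin{align}
 \hv_i=\uv_i\ \text{ for odd }i\le n,\qquad \hv_i=(\uv_{i-1}+\uv_i)/\sqrt2\ \text{ for even }i\le n.
 \label{eq:pairs}
\end{align}

\subsection{Square Channels}
For $K=n$, triangularize the channel by an orthogonal transformation of the input, and use THP with power $\lambda$ per dimension. This gives $\Dup\le ng_1$.

The channel \eqref{eq:pairs} has $\lfloor n/2\rfloor$ identical, non-interfering $2\times2$ blocks, and each block violates (C1). By Theorem~\ref{thm:iff}, the blocks satisfy \eqref{eq:allP} with constants $\Delta_0>0$ and $P_0$ that do not depend on $n$. A precoder for the whole channel acts as a randomized precoder on each block. Summing over the blocks gives $R(P)\le C(P+nP_0)-\lfloor n/2\rfloor\Delta_0$, and hence $\Dlo\ge\lfloor n/2\rfloor\Delta_0$.

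\subsection{Channels with Helpers}
The upper bounds follow from Theorem~\ref{thm:log}, where $m\le1$ if $K=n+1$. It remains to find channels with $\Dlo\ge\frac12\log n-O(1)$ for $n<K\le9n/8$. The loss comes from fluctuations of an information density, as does the logarithmic redundancy of channel simulation \cite{li-elgamal,sriramu}.

Extend \eqref{eq:pairs} to a channel in general position, and scale the helper vectors by a small $\epsilon>0$. Then (C2) holds with $\mathcal B=\{1,\dots,n\}$. Consider any precoder, and take the $Z_k$ to be independent. For $i\le n$, add to $Y_i$ an independent variable $B_i$ that is uniform on $[-a,a]$. Write $\tilde Y_i=Y_i+B_i$ and $\tilde Z_i=Z_i+B_i$, and let $\tilde Y_k=Y_k$ for the helpers. We have $h(\tilde Y_i)\ge h(Y_i)$ and
\begin{align}
 h(\tilde Y_i|V_i)-h(Y_i|V_i)=I(B_i;\tilde Y_i|V_i)\le I(B_i;\tilde Y_i|\Vv)=h(\tilde Z_i)-h(Z_i).
\end{align}
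Therefore
\begin{align}
 I(V_i;Y_i)\le I(V_i;\tilde Y_i)+h(\tilde Z_i)-h(Z_i).
 \label{eq:flatten}
\end{align}

Let $\Wv=\HB^{-1}[\tilde Y_1,\dots,\tilde Y_n]^T$ and let $\PP$ be the law of $(\Vv,\underline{\tilde Y})$. Define $\QQ$ by drawing $\Wv\sim\mathcal N(\underline0,\lambda\Id)$, then $\tilde Y_k\sim\mathcal N(\hv_k^T\Wv,1)$ independently for the helpers, and then each $V_k$ independently from $\PP_{V_k|\tilde Y_k}$. Let $L_k$ be the information density of $(V_k,\tilde Y_k)$ under $\PP$. The log-likelihood ratio is $J=J_0+J_1+J_2$, where
\begin{align}
 J_0&=\log|\det\HB|+\frac n2\log(2\pi\lambda)-n\log(2a)+\frac{\|\Wv\|^2}{2\lambda}-\sum_kL_k(V_k,\tilde Y_k)\\
 J_1&=\sum_{i\le n}\log\big(2a\,p_{\tilde Z_i}(\tilde Z_i)\big),\qquad
 J_2=\frac12\sum_{k>n}\Big[\big(Z_k-\hv_k^T(\Wv-\Xv)\big)^2-Z_k^2\Big].
\end{align}
Under $\PP$, the joint law of $J_1$ and $J_2$ depends on neither $P$ nor the precoder. Choose $a$ large and then $\epsilon$ small so that $\PP[|J_1+J_2|>1]\le1/n$ and $\EX_\PP[J_2]\le1$. The power constraint, \eqref{eq:C}, and \eqref{eq:flatten} give
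\begin{align}
 \EX_\PP[J]\le C(P)-\sum_kI(V_k;Y_k)+1+o(1).
 \label{eq:EJ}
\end{align}

We next show that $J_0$ has a density of order at most $n^{-1/2}$ under $\QQ$. Let $\boldsymbol\Pi_1$ be the orthogonal projection onto the complement of the helper vectors and the odd-numbered vectors in \eqref{eq:pairs}. Define $\boldsymbol\Pi_2$ in the same way with the even-numbered vectors. Without helpers, $\boldsymbol\Pi_1\boldsymbol\Pi_2$ has $\lfloor n/2\rfloor$ singular values equal to $1/\sqrt2$. The helpers change this product by a matrix of rank at most $2(K-n)\le n/4$. At least $n/4-1$ singular values are therefore at least $1/\sqrt2$.

Write $\Wv/\sqrt\lambda=\wv_0+\wv_1+\wv_2$ with independent Gaussian terms whose covariance matrices are $\Id-(\boldsymbol\Pi_1+\boldsymbol\Pi_2)/2$, $\boldsymbol\Pi_1/2$, and $\boldsymbol\Pi_2/2$. Generate each $V_k$ from $\tilde Y_k$ and an independent seed. Condition on $\wv_0$, the seeds, and the helper noise. No $\tilde Y_k$ depends on both $\wv_1$ and $\wv_2$, so
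\begin{align}
 J_0=\wv_1^T\wv_2+f_1(\wv_1)+f_2(\wv_2)
\end{align}
for some functions $f_1$ and $f_2$. Two applications of the Cauchy--Schwarz inequality remove these functions. With independent copies $\wv_1'$ and $\wv_2'$, and $\mathrm i=\sqrt{-1}$, we obtain
\begin{align}
 \big|\EX_\QQ[e^{\mathrm i\xi J_0}]\big|^4
 \le\EX\big[e^{\mathrm i\xi(\wv_1-\wv_1')^T(\wv_2-\wv_2')}\big]
 =\det(\Id+\xi^2\boldsymbol\Pi_1\boldsymbol\Pi_2\boldsymbol\Pi_1)^{-1/2}
 \le(1+\xi^2/2)^{-(n/4-1)/2}.
\end{align}
For large $n$, Fourier inversion bounds the density of $J_0$ by $\kappa/\sqrt n$, where $\kappa$ is an absolute constant.

Since $d\PP=e^Jd\QQ$, it follows that
\begin{align}
 \PP[J\le u]\le\frac1n+\frac{\kappa}{\sqrt n}\int_{-\infty}^{u+1}e^{x+1}dx=\frac1n+\frac{\kappa e^{u+2}}{\sqrt n}.
\end{align}
Integrating $\PP[J>u]$ over $0\le u\le\frac12\log n$ shows that the positive part of $J$ has mean at least $\frac12\log n-O(1)$. The negative part has mean at most $1$, because $\PP[J\le-u]\le e^{-u}$. Together with \eqref{eq:EJ}, this proves $\Dlo\ge\frac12\log n-O(1)$.

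\section{Conclusions}
\label{sec:conc}
We characterized the real MISO broadcast channels for which symbol-by-symbol precoding approaches the sum capacity at high SNR. In general position and with more receivers than antennas, a shaping code across time can gain at most $O(\log n)$ nats in total in this limit, and the order is tight.

The groups in Lemma~\ref{lem:tiling} are very large, and so is the SNR that our construction needs. We make no claim about complexity or moderate SNR. It would be useful to find small approximate tilings. Complex alphabets, receivers with several antennas, and receivers that decode common layers also remain open.

\section*{Appendix}

\subsubsection*{Proof of Lemma~\ref{lem:tiling}}
We construct maps $e_k(c_k,l)$ into $G$, where $1\le l\le\nu_kw_k(c_k)$, such that
\begin{align}
 (\cv,l_1,\dots,l_K)\mapsto\sum_ke_k(c_k,l_k),\qquad\cv\in\mathcal C
\end{align}
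is a bijection onto $G$. Then $e_k(c_k,\cdot)$ is injective for every $c_k$ that occurs in $\mathcal C$, and its image is the required set. We use induction on $K$. For $K=0$, the trivial group works.

For each value $j$ of $c_K$ that occurs in $\mathcal C$, apply the induction hypothesis to the slice of $\mathcal C$ with $c_K=j$. This gives a group $G^{(j)}$, multipliers $\nu_k^{(j)}$, and maps $e_k^{(j)}$ for $k<K$. Any one multiplier can be increased by an integer factor $r$: replace $G^{(j)}$ by $G^{(j)}\times\Z_r$ and let the enlarged index $l_k$ select the new coordinate. We may thus assume that $\nu_k^{(j)}=\nu_k$ for all $j$. Set $e_k^{(j)}(c_k,l)=0$ if $c_k$ does not occur in slice $j$.

Let $Q=\sum_jw_K(j)|G^{(j)}|$ and partition $\Z_Q$ into sets $\mathcal I_j$ of size $w_K(j)|G^{(j)}|$. Define
\begin{align}
 G&=\Big(\prod_jG^{(j)}\Big)\times\Z_Q\\
 e_k(c_k,l)&=\Big(\big(e_k^{(j)}(c_k,l)\big)_j,\ 0\Big),\qquad k<K\\
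 \mathcal E_K(j)&=\{(g,z)\in G:\ g^{(j)}=0,\ z\in\mathcal I_j\}.
\end{align}
Then $|\mathcal E_K(j)|=\nu_Kw_K(j)$ with $\nu_K=\prod_j|G^{(j)}|$.

Consider any $(g,z)\in G$. The coordinate $z$ determines $j=c_K$. By induction, the coordinate $g^{(j)}$ determines $c_1,\dots,c_{K-1}$ and $l_1,\dots,l_{K-1}$. The remaining coordinates then determine exactly one element of $\mathcal E_K(j)$. Hence the representation exists and is unique.

\subsubsection*{Proof of Lemma~\ref{lem:ridge}}
Write $\partial_sf(y)=f(y+s)-f(y)$. We first prove the following claim. If $\partial_{s_1}\cdots\partial_{s_r}f_j(y)\to0$ in measure on $\R^{r+1}$, then $f_j-p_j\to0$ in measure for some polynomials $p_j$ of degree less than $r$.

For $r=1$, the claim follows from Fubini's theorem. For $r\ge2$, choose $T_j\in[1,2]$ so that the convergence holds in the other variables with $s_1=T_j$. By induction, $\partial_{T_j}f_j$ is asymptotically a polynomial of degree less than $r-1$. Such a polynomial equals $\partial_{T_j}p_j$ for some $p_j$ of degree less than $r$. After subtracting $p_j$, we have $\partial_{T_j}f_j\to0$ in measure. We may therefore replace $f_j$ by the periodic extension of its restriction to $[0,T_j)$.

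Now let $y,s_1,\dots,s_r$ be independent and uniform on the circle $\R/T_j\Z$. Define $a(s)=\partial_s\partial_{s_3}\cdots\partial_{s_r}f_j(y)$. The hypothesis says that
\begin{align}
 a(s_1+s_2)-a(s_1)-a(s_2)\to0
\end{align}
in probability. Given $y,s_3,\dots,s_r$, the three terms have the same characteristic function $\varphi$, and the last two are independent. Hence $\sup_{|\xi|\le1}|\varphi(\xi)-\varphi(\xi)^2|\to0$ in probability. Since $\varphi$ is continuous and $\varphi(0)=1$, we get $\varphi\to1$ uniformly on $[-1,1]$. Thus $a(s_1)\to0$ in probability, i.e., the differences of order $r-1$ also vanish. Repeating this step down to order one shows that $f_j$ is asymptotically constant. This proves the claim.

To prove the lemma, merge the terms whose vectors $\hv_k$ are parallel, and fix $k$. Choose $r=K+2$ vectors $\uv_1,\dots,\uv_r$ with $\hv_k^T\uv_i=1$ for all $i$, such that every other $\hv_l$ is orthogonal to at least one of them. Taking differences along $s_1\uv_1,\dots,s_r\uv_r$ removes all other ridge functions. It also removes $\|\wv\|^2$, because $r\ge3$. The claim thus applies to $f_{k,j}$.

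We may now replace every $f_{k,j}$ by a polynomial of degree less than $r$. The resulting sums lie in a finite-dimensional space, which is closed under convergence in measure. Hence $\|\wv\|^2=\sum_kp_k(\hv_k^T\wv)$ for some polynomials $p_k$. Comparing the quadratic terms proves the lemma.

\end{document}
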